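\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Narrow Balanced Cuts in $\ell_0$-Isoperimetry:\\ Halfspaces Are Nearly Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Two subsets of a convex body $K\subset\R^n$ are axis-disjoint if no axis-parallel line meets both. We ask whether halfspaces give the best axis-disjoint cuts, as they do for Euclidean cuts. We show that they do, up to a factor $O(\log^{5/2}n)$, among cuts that have a constant fraction of the volume on each side and leave at most a $c/(n\log n)$ fraction in between. In this range, the size of the best cut is determined, up to the same factor, by the covariance matrix of $K$ and the volumes of $K$ and its $n$ coordinate projections.

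The method also settles the worst case, for sets of all sizes. If $K$ lies between translates of $rQ$ and $RQ$ for an unconditional convex body $Q$, then its $\ell_0$-isoperimetric coefficient is $\Omega(r/(nR))$. This improves the best previous bound by a factor of $n$ and is the optimal order conjectured by Fernandez.
\end{abstract}

\section{Introduction}

The convergence of a random walk in a convex body is limited by the cuts that the walk has trouble crossing. When cuts are measured by surface area, the worst ones are understood. Kannan, Lov\'asz and Simonovits (KLS) conjectured that a halfspace is always optimal up to a constant factor \cite{KLS}, and this is now a theorem \cite{BKL}. The Euclidean isoperimetric coefficient of a body can therefore be read off from its covariance matrix.

Coordinate Hit-and-Run (CHAR) resamples one random coordinate at each step, and it calls for a different measure of a cut. Polynomial mixing bounds were first proved by Laddha and Vempala \cite{LV} and by Narayanan and Srivastava \cite{NS}. The former paper introduced the following notion.

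\paragraph{$\ell_0$-isoperimetry.}
Let $K\subset\R^n$, $n\ge2$, be a convex body with uniform distribution $\pi_K$. Measurable sets $S_1,S_2\subseteq K$ are \emph{axis-disjoint} if no axis-parallel line meets both. We always write $S_3=K\setminus(S_1\cup S_2)$. The \emph{$\ell_0$-isoperimetric coefficient} of $K$ is the infimum of $\pi_K(S_3)/\min\{\pi_K(S_1),\pi_K(S_2)\}$ over such pairs. Given $S_1$, the smallest possible $S_3$ is the \emph{extension} $\ext_K(S_1)$. It consists of the points of $K\setminus S_1$ that share an axis-parallel line with a point of $S_1$.

Existing lower bounds for general bodies depend on an inner and an outer radius. They do not tell us whether a particular body has a bottleneck, or where it lies. We ask whether the KLS principle holds in this setting: \emph{if $K$ has a narrow axis-disjoint cut, does some halfspace give a comparably narrow one?} The Euclidean theorem does not answer this, since axis-disjoint sets can be arbitrarily rough and can be at Euclidean distance zero.

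Our answer uses one parameter, obtained by measuring each coordinate in units of the mean chord in its direction.

\begin{definition}[Chord width]
Let $P_iK$ be the projection of $K$ onto $e_i^\perp$, and let $\mu_i=\vol(K)/\vol_{n-1}(P_iK)$. For $X\sim\pi_K$, the chord width of $K$ is
\[
W(K)=\max_{\epsilon\in\{-1,1\}^n}\Big(\Var\sum_{i=1}^n\frac{\epsilon_iX_i}{\mu_i}\Big)^{1/2}.
\]
\end{definition}

Our main theorem is the following.

\begin{theorem}\label{thm:main}
Let $K\subset\R^n$ be a convex body and let $W=W(K)$.
\begin{enumerate}
\item[(a)] For every $s\in(0,1/2]$ there is $c_s>0$, depending only on $s$, such that all axis-disjoint $S_1,S_2\subseteq K$ with $\pi_K(S_1),\pi_K(S_2)\ge s$ satisfy
\[
\pi_K(S_3)\ge\frac{c_s}{n\log n+W\log^{3/2}n}.
\]
\item[(b)] There is a set $S$, the intersection of $K$ with a halfspace, such that
\[
\frac14\le\pi_K(S)\le\frac12\qquad\text{and}\qquad\pi_K(\ext_K(S))\le\frac{8\log(4n)}{W}.
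\]
\end{enumerate}
\end{theorem}

Suppose that a cut as in (a) has $\pi_K(S_3)=\eta\le c_s/(2n\log n)$. Then $W\ge c_s/(2\eta\log^{3/2}n)$, and the halfspace in (b) has an extension of measure $O_s(\eta\log^{5/2}n)$. The theorem does not identify the best cut in bodies that have no cut this narrow.

The same method gives a worst-case inequality for sets of every size, with no logarithmic loss. A body is \emph{unconditional} if it is invariant under sign changes of the coordinates.

\begin{theorem}\label{thm:worst}
Let $S_1,S_2$ be axis-disjoint subsets of a convex body $K\subset\R^n$, and let $s=\min\{\pi_K(S_1),\pi_K(S_2)\}>0$. The following hold with an absolute constant $c>0$.
\begin{enumerate}
\item[(a)] If $x_0+rQ\subseteq K\subseteq y_0+RQ$ for an unconditional convex body $Q$, then
\[
\pi_K(S_3)\ge cs\cdot\min\Big\{\frac{r\log(e/s)}{nR},\ \frac rR,\ \frac1n\Big\}\ge\frac{cr}{nR}\cdot s.
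\]
\item[(b)] If $K$ contains a Euclidean ball of radius $r$ and $\lambda$ is the largest eigenvalue of the covariance matrix of $\pi_K$, then
\[
\pi_K(S_3)\ge\frac{cs}{n}\cdot\min\Big\{1,\frac r{\sqrt\lambda}\Big\}.
\]
\end{enumerate}
\end{theorem}

For a body that contains a unit ball and has root-mean-square radius $R$, Laddha and Vempala \cite{LV} proved $\pi_K(S_3)\ge c\varepsilon(s-\varepsilon)/(n^{3.5}R)$. Part (b) replaces this by $cs/(nR)$. Narayanan, Rajaraman and Srivastava \cite{NRS} obtained an inequality with no additive error. Fernandez \cite{F1} showed that the coefficient of the cube is $\Theta(n^{-1/2})$ and that no body does asymptotically better.

The closest earlier result is also due to Fernandez \cite{F2}. Under the hypothesis of (a), he proved the expansion bound $\frac{cr}{nR}\min\{1,\log(e/s)/n\}$, and hence a coefficient of $\Omega(r/(n^2R))$. For every $Q$, $n\ge5$ and $R\ge Cr$, he constructed bodies with coefficient $O(r/(nR))$, and he conjectured that his lower bound can be improved by a factor of $n$. Part (a) proves this for the coefficient. It also proves the conjectured bound for sets of measure $s$ whenever $R/r\ge\min\{n,\log(e/s)\}$, but not for the remaining small sets.

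For isotropic bodies, (b) gives a coefficient of $\Omega(1/n)$, where \cite{F2} gives $\Omega(n^{-5/2})$ for sets of constant measure. This is optimal up to a logarithm. Indeed, a cube rotated by a normalized Hadamard matrix has $W=n/\sqrt{12}$, so Theorem~\ref{thm:main}(b) applies.

Theorem~\ref{thm:worst} also determines the worst-case conductance of CHAR (Section~\ref{sec:cond}). It does not improve the mixing bound of Kook and Vempala \cite{KV}, who estimate the spectral gap directly.

The proof has a local step and a global step. Locally, we observe a random point of $K$ through Gaussian noise, as in \cite{CE}, and study the conditional probability of lying on one side of the cut. We control this function by testing against divergences of vector fields, an idea used for CHAR in \cite{KV}. Globally, we apply localization in the space of noisy observations. It is used differently from usual, because an estimate on each needle separately would lose a factor of about $\sqrt n$. We avoid the loss by summing over the needles of an optimal transport problem, whose directions vary in a Lipschitz manner. For Theorem~\ref{thm:main}, we also adapt the treatment of the boundary of $K$ to the direction of each needle.

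\subsection{Preliminaries.}

We write $G$ for a standard Gaussian vector and $\gamma_\sigma$ for the density of $\sigma G$. The gauge of a body $Q$ is $\|\cdot\|_Q$. The letters $c,C$ denote positive absolute constants.

\begin{itemize}
\item \textbf{Diagonal maps.} Translations and invertible diagonal maps preserve axis-disjointness, relative volumes and $W$.

\item \textbf{Densities on a line.} Let $m$ be a positive log-concave probability density on an interval $(a,b)$, with distribution function $H$ and standard deviation $\kappa$. Then $1/(\sqrt{12}\kappa)\le\sup m\le1/\kappa$, and $m\circ H^{-1}$ is concave \cite{Bob,LoV}. Concavity gives $m(H^{-1}(z))\le z\,m(t)/H(t)$ for $z\ge H(t)$. Integrating the reciprocal, and then arguing symmetrically, we get at each point $t$
\begin{equation}\label{eq:ends}
b-t\ge\frac Hm\log\frac1H,\qquad t-a\ge\frac{1-H}m\log\frac1{1-H}.
\end{equation}
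Concavity also gives $m\ge H(1-H)\sup m$. Therefore
\begin{equation}\label{eq:scale}
\frac{H(1-H)}m\le\min\{t-a,\ b-t,\ \sqrt{12}\,\kappa\}.
\end{equation}

\item \textbf{Bochner's formula} \cite{BGL}. Let $p=e^{-U}$ be a probability density on $\R^n$, where $U$ is smooth and strongly convex with bounded Hessian. Let $\mathcal L\psi=\dv(p\nabla\psi)/p$. Every mean-zero function in $L^2(p)$ is of the form $\mathcal L\psi$, smooth compactly supported functions form a core for $\mathcal L$, and
\begin{equation}\label{eq:bochner}
\E_p(\mathcal L\psi)^2=\E_p\|\nabla^2\psi\|_{HS}^2+\E_p\,\nabla^2U(\nabla\psi,\nabla\psi).
\end{equation}

\item \textbf{Diagonal majorants.} For every positive semidefinite matrix $\Sigma$ there is a diagonal matrix $\Lambda\succeq\Sigma$ with
\begin{equation}\label{eq:groth}
\operatorname{tr}\Lambda\le\frac\pi2\max_{\epsilon\in\{-1,1\}^n}\epsilon^T\Sigma\epsilon .
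\end{equation}
This is the semidefinite dual of the little Grothendieck inequality \cite{Nes}.
\end{itemize}

We use two further results. The first is the KLS theorem, for which see also \cite{BK}. It is not needed for Theorem~\ref{thm:worst}(a).

\begin{theorem}[\cite{BKL}]\label{thm:kls}
If $Y$ is a log-concave random vector and $\zeta$ is $1$-Lipschitz, then $\Var\,\zeta(Y)\le C\|\Cov\,Y\|_{op}$.
\end{theorem}

\begin{theorem}[Needle decomposition \cite{Kla}]\label{thm:needles}
Let $\Omega\subseteq\R^n$ be open and convex. Suppose $\int_\Omega\xi=0$ and $\int_\Omega(1+|y|)|\xi(y)|\,dy<\infty$. Then there are a $1$-Lipschitz function $\zeta$, a partition of almost all of $\Omega$ into needles $I$, and a disintegration of Lebesgue measure into measures $\nu_I$ on the needles, such that the following hold for almost every $I$.
\begin{enumerate}
\item[(i)] $\int\xi\,d\nu_I=0$.
\item[(ii)] Either $I$ is a point, or $I$ is an open interval of a line, $\zeta$ increases along $I$ at unit speed, and $\nu_I$ has a smooth positive log-concave density.
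\end{enumerate}
\end{theorem}

We write $v_I$ for the unit direction in which $\zeta$ increases on $I$, with $v_I=0$ if $I$ is a point. For $y\in I$ we put $v(y)=v_I$.

\section{Isoperimetry along needles}\label{sec:needles}

Fix axis-disjoint sets $S_1,S_2\subseteq K$. After moving a null set from $S_1$ to $S_3$, we may assume that $S_1$ is $\sigma$-compact. Let $N$ be the Borel set of points of $\R^n\setminus S_1$ that share an axis-parallel line with a point of $S_1$. Then $N\cap K\subseteq S_3$. Define
\[
f=0\ \text{ on }S_1,\qquad f=\tfrac12\ \text{ on }N,\qquad f=1\ \text{ elsewhere}.
\]
In particular, $f=1$ on $S_2$.

Let $c_i(x)$ be $0$ if the line $x+\R e_i$ meets $S_1$, and $1$ otherwise. The function $D_i=2(f-c_i)$ equals $\pm1$ on $N$ and vanishes elsewhere. Since $c_i$ does not depend on $x_i$, every vector field $\Phi\in W^{1,1}(\R^n;\R^n)$ satisfies
\begin{equation}\label{eq:div}
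\int f\,\dv\Phi=\frac12\int_N\sum_{i=1}^nD_i\,\partial_iΦ_i .
\end{equation}
We write $D(x)$ for the diagonal matrix with entries $D_i(x)$.

\begin{definition}[Cutoff]
For $\sigma>0$, a $\sigma$-cutoff is a Lipschitz function $w:\R^n\to[0,1]$ that is concave on $K$, is positive exactly on the interior of $K$, and satisfies $|\nabla w|\le\sqrt n/\sigma$. For $v\in\R^n$, let
\[
\|v\|_w=\operatorname*{ess\,sup}_x\sum_i|v_i|\,|\partial_iw(x)|.
\]
\end{definition}

Given a $\sigma$-cutoff, define
\[
q(y)=\int w(x)^2\gamma_\sigma(y-x)\,dx,\qquad
F(y)=\frac1{q(y)}\int f(x)\,w(x)^2\gamma_\sigma(y-x)\,dx .
\]
Both functions are smooth, $q$ is log-concave, and $0\le F\le1$. Writing $g=(y-x)/\sigma$, we measure the part of $S_3$ near $y$ by
\begin{align*}
\Gamma(y)&=\int_{N\cap K}(n+|g|^2)\,\gamma_\sigma(y-x)\,dx,\\
\Theta(y,v)&=\int_{N\cap K}\Big(\|v\|_w+\frac{|\ip{D(x)v}{g}|}{\sigma}\Big)\gamma_\sigma(y-x)\,dx .
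\end{align*}
Note that $\Gamma$ does not depend on $w$.

\begin{lemma}[Local estimates]\label{lem:local}
Let $y,v\in\R^n$ and $Z=-\partial_v^2\log q(y)$. Then, at the point $y$,
\[
qF(1-F)\le3\Gamma\qquad\text{and}\qquad q\,|\partial_vF|\le\tfrac32\sqrt{qZ\Gamma}+\Theta .
\]
\end{lemma}

\begin{proof}
We first smooth the weight. For $\delta>0$, let $h=w^2*\gamma_\delta$ and $\chi=\mathbf 1_K*\gamma_\delta$. Then $h=e^{-V}$ with $V$ smooth and $0\preceq\nabla^2V\preceq\delta^{-2}\mathrm{Id}$. Moreover,
\begin{equation}\label{eq:h}
h\le\chi,\qquad\frac{|\nabla h|^2}h\le\frac{4n}{\sigma^2}\chi,\qquad\sum_i|v_i||\partial_ih|\le2\|v\|_w\chi,
\end{equation}
where the middle bound follows from Cauchy--Schwarz. We prove the lemma with $h$ in place of $w^2$ in $q$ and $F$, and with $\chi$ in place of $\mathbf 1_K$ in $\Gamma$ and $\Theta$. All the quantities in the statement converge as $\delta\to0$.

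Let $p(x)=h(x)\gamma_\sigma(y-x)/q(y)=e^{-U(x)}$, so that $\nabla U=\nabla V-g/\sigma$ and $F(y)=\E_pf$. Put
\[
\|\psi\|_*^2=\E_p\big(\|\nabla^2\psi\|_{HS}^2+\sigma^{-2}|\nabla\psi|^2\big).
\]
Formula \eqref{eq:bochner} becomes
\begin{equation}\label{eq:star}
\E_p(\mathcal L\psi)^2=\|\psi\|_*^2+\E_p\,\nabla^2V(\nabla\psi,\nabla\psi).
\end{equation}
For smooth compactly supported $\psi$, apply \eqref{eq:div} to $\Phi=p\nabla\psi$. This gives
\begin{align}
|\E_p[f\,\mathcal L\psi]|
&\le\tfrac12\,\E_p\big[\mathbf 1_N\big(\sqrt n\,\|\nabla^2\psi\|_{HS}+|\nabla U||\nabla\psi|\big)\big]\notag\\
&\le\tfrac12\|\psi\|_*\Big(\E_p\big[\mathbf 1_N(n+\sigma^2|\nabla U|^2)\big]\Big)^{1/2}
\le\tfrac32\|\psi\|_*\sqrt{\Gamma/q}.\label{eq:dual}
\end{align}
The last step uses $h\cdot(n+\sigma^2|\nabla U|^2)\le\chi\cdot(9n+2|g|^2)$, which follows from \eqref{eq:h}. By \eqref{eq:star}, inequality \eqref{eq:dual} extends to the whole domain of $\mathcal L$.

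For the first estimate, solve $\mathcal L\psi=f-\E_pf$. Then $\|\psi\|_*^2\le\Var_pf$, so \eqref{eq:dual} gives $q\Var_pf\le9\Gamma/4$. The estimate follows because $F(1-F)=\Var_pf+p(N)/4$ and $q\,p(N)\le\Gamma$.

For the second estimate, differentiate in $y$:
\begin{equation}\label{eq:split}
\partial_vF=\sigma^{-2}\Cov_p(f,\ip vx)=\Cov_p(f,\partial_vU)-\Cov_p(f,\partial_vV).
\end{equation}
Since $\E_p\partial_vU=0$, the first term is $-\int f\dv(pv)$. By \eqref{eq:div} and \eqref{eq:h},
\[
q\,|\Cov_p(f,\partial_vU)|=\frac12\Big|\int_N\sum_iD_iv_i\Big(\partial_ih+\frac{hg_i}\sigma\Big)\gamma_\sigma(y-x)\,dx\Big|\le\Theta .
\]
For the second term, solve $-\mathcal L\psi=\partial_vV-\E_p\partial_vV$. Integration by parts gives $\Var_p(\partial_vV)=\E_p\nabla^2V(v,\nabla\psi)$. Using \eqref{eq:star} and then $\nabla^2V\succeq0$, we obtain
\begin{align*}
\|\psi\|_*^2&=\E_p\big[2\nabla^2V(v,\nabla\psi)-\nabla^2V(\nabla\psi,\nabla\psi)\big]-\Var_p(\partial_vV)\\
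&\le\E_p\partial_v^2V-\Var_p(\partial_vV)=Z.
\end{align*}
The last equality comes from differentiating $q(y)=\int e^{-V(y-z)}\gamma_\sigma(z)\,dz$ twice. (This is the computation behind the local form of Pr\'ekopa's theorem; compare \cite{BBN}.) Now \eqref{eq:dual} gives $q\,|\Cov_p(f,\partial_vV)|\le\frac32\sqrt{qZ\Gamma}$. Substituting both bounds in \eqref{eq:split} finishes the proof.
\end{proof}

The curvature $Z$ can be large at individual points, but log-concavity bounds a suitable integral of it along a needle.

\begin{lemma}[One needle]\label{lem:one}
Let $(I,\nu_I)$ be as in Theorem~\ref{thm:needles}(ii), and let $w$ be a $\sigma$-cutoff with $0<\int q\,d\nu_I<\infty$. Suppose that the mean of $F$ under the probability measure proportional to $q\,d\n_I$ lies in $[s',1-s']$, where $0<s'\le1/4$. If $I$ is an interval, let $m$ and $H$ be the density and distribution function of this measure, and put
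\[
\tau=\frac{\min\{H(1-H),\,s'\}}m .
\]
If $I$ is a point, put $\tau=0$. Then
\[
s'\int q\,d\nu_I\le1000\int\big(\Gamma(y)+\tau(y)\,\Theta(y,v_I)\big)\,d\nu_I(y).
\]
\end{lemma}

\begin{proof}
For a point, this follows from the first estimate of Lemma~\ref{lem:local}. For an interval, normalize $\int q\,d\nu_I=1$, parametrize $I$ by arclength, and set
\[
\varphi=\tau m,\qquad\Delta=\int\varphi\,|F'|,\qquad\bar\Gamma=\int\Gamma\,d\nu_I .
\]
We first show that
\begin{equation}\label{eq:1d}
s'\le10\Delta+4\int F(1-F)\,m .
\end{equation}
We may assume $\Delta<s'/4$. On the interval $I_0=\{H(1-H)\ge s'\}$ we have $\varphi=s'$, so $F$ oscillates by at most $1/4$ there. Let $\tilde F$ be the continuous function that equals $F$ on $I_0$ and is constant on each side of $I_0$. By Fubini's theorem,
\[
\int|F-\tilde F|\,m\le\int_{I\setminus I_0}\min\{H,1-H\}\,|F'|\le2\Delta .
\]
Replacing $F$ by $1-F$ if necessary, we have $\tilde F\le3/4$, and hence $\tilde F\le4\tilde F(1-\tilde F)$. Since $t(1-t)$ is $1$-Lipschitz on $[0,1]$,
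\[
s'\le\int Fm\le2\Delta+4\int\tilde F(1-\tilde F)\,m\le10\Delta+4\int F(1-F)\,m,
\]
which is \eqref{eq:1d}.

Next, write $m=e^{-E}$. The density of $\nu_I$ is log-concave, so $Z\le E''$. On any compact subinterval,
\[
\int\varphi^2E''e^E=\big[\varphi^2E'e^E\big]-\int\big(2\varphi\varphi'E'+\varphi^2E'^2\big)e^E\le\big[\varphi^2E'e^E\big]+\int\frac{\varphi'^2}m .
\]
Log-concavity gives $(1-H)E'\le m$ and $-HE'\le m$. So the boundary term is at most $1-H$ at the right end plus $H$ at the left end, and this tends to zero as the subinterval exhausts $I$. Also $|\varphi'|\le m$, and $\varphi'=0$ on $I_0$, whose complement has mass at most $4s'$. Therefore $\int\tau^2Zm\le4s'$.

Lemma~\ref{lem:local} and Cauchy--Schwarz now give
\[
\Delta\le3\sqrt{s'\bar\Gamma}+\int\tau\Theta\,d\nu_I,\qquad\int F(1-F)\,m\le3\bar\Gamma .
\]
Substitute these in \eqref{eq:1d} and use $30\sqrt{s'\bar\Gamma}\le s'/2+450\bar\Gamma$.
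\end{proof}

To sum over needles, we use the fact that transport directions are Lipschitz away from the ends of the rays. This is classical in the Monge problem \cite{CFM}, and we need the following version.

\begin{lemma}[Directions of needles]\label{lem:rays}
Fix a needle decomposition. Let $\tau:\R^n\to[0,T]$ vanish outside the interval needles, and suppose that $\tau(y)$ is at most the distance from $y$ to either end of its needle. Then there are $2$-Lipschitz maps $u_j:\R^n\to\R^n$, $j\ge0$, with $|u_j|\le2^{-j}T$, such that whenever $\tau(y)>0$,
\[
\tau(y)v(y)=\theta\,u_j(y)\quad\text{for some $j$ and some }\theta\in[1/2,1].
\]
\end{lemma}

\begin{proof}
Let $\ell=2^{-j-1}T$, and take two points $y,y'$ of the set $\{\ell<\tau\le2\ell\}$, with directions $v,v'$. Put $z=y-y'$. Since $\zeta$ is $1$-Lipschitz and has unit slope on the needles,
\begin{align*}
4\ell&=\zeta(y+\ell v)-\zeta(y'-\ell v')+\zeta(y'+\ell v')-\zeta(y-\ell v)\\
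&\le|z+\ell(v+v')|+|z-\ell(v+v')|\le2\sqrt{|z|^2+\ell^2(4-|v-v'|^2)} .
\end{align*}
Thus $\ell|v-v'|\le|z|$, and $2\ell v$ is $2$-Lipschitz on this set. To obtain $u_j$, extend it by Kirszbraun's theorem and project onto the ball of radius $2\ell$.
\end{proof}

\begin{lemma}[Summing over needles]\label{lem:sum}
Let $\mathcal G$ be a measurable family of needles from one decomposition. Suppose that each $I\in\mathcal G$ has a $\sigma$-cutoff $w_I$, depending measurably on $I$, that satisfies the hypotheses of Lemma~\ref{lem:one}, with $\sigma$ and $s'$ the same for all needles. Suppose also that $\tau\le T$ and $\tau\|v_I\|_{w_I}\le B$ on these needles. Let $q_{\mathcal G}$ equal the function $q$ of $w_I$ on each $I\in\mathcal G$, and zero elsewhere. Then
\[
s'\int q_{\mathcal G}(y)\,dy\le C\Big(n+B+\frac T\sigma\Big)\vol(S_3).
\]
\end{lemma}

\begin{proof}
Put $\tau=0$ outside the needles of $\mathcal G$. By \eqref{eq:scale}, Lemma~\ref{lem:rays} applies to $\tau$. Fix $x$ and let $Y=x+\sigma G$. Then
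\[
\tau(Y)\,|\ip{D(x)v(Y)}{G}|\le\sum_{j\ge0}|\ip{D(x)u_j(x)}{G}|+2\sigma|G|^2 .
\]
The vectors $D(x)u_j(x)$ do not depend on $G$, so the right side has expectation at most $2T+2\sigma n$. Integrating over $x\in N\cap K$, we get
\[
\int\tau\Theta\,dy\le\Big(B+\frac{2T}\sigma+2n\Big)\vol(S_3),\qquad\int\Gamma\,dy\le2n\,\vol(S_3).
\]
Now integrate Lemma~\ref{lem:one} over $\mathcal G$.
\end{proof}

\section{The isoperimetric inequalities}\label{sec:iso}

We begin with Theorem~\ref{thm:worst}, where one cutoff serves for all needles. Sets that lie close to $\partial K$ are handled by a dilation, as in \cite{F2,KV}.

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
In case (b), let $Q=B_2^n$. After translating and scaling, we have $r=1$ and $Q\subseteq K$. The John ellipsoid of $Q$ is invariant under sign changes. So after a diagonal map, which is not needed in case (b),
\[
B_2^n\subseteq Q\subseteq\sqrt n\,B_2^n .
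\]
Let $w=(1-\|x\|_K^n)_+$. For almost every $x\in K$ and every $v$,
\[
\sum_i|v_i||\partial_iw(x)|\le n\max_{\epsilon\in\{-1,1\}^n}\|(\epsilon_iv_i)_i\|_K\le n\|v\|_Q\le n|v| .
\]
Thus $w$ is a $\sigma$-cutoff for $\sigma=n^{-1/2}$, and $\|v\|_w\le n\|v\|_Q$. Also $\int w^2=\vol(K)/3$, because $\|X\|_K^n$ is uniform on $[0,1]$ for $X\sim\pi_K$.

Let $\rho=\max_{x\in K}\|x\|_Q\ge1$. In case (a), $\rho\le2R$. In case (b), $\rho\le2(n+1)\sqrt\lambda$ by \cite[Theorem 4.1]{KLS}. We may therefore assume
\begin{equation}\label{eq:small}
\pi_K(S_3)\le\frac s{6\rho},
\end{equation}
since otherwise the theorem already holds.

The field $\Phi(x)=w(1+w)\,x$ vanishes outside $K$. Inside $K$ it satisfies
\[
\dv\Phi=n(3w^2-1),\qquad\sum_i|\partial_i\Phi_i|\le2n+3n\rho .
\]
By \eqref{eq:div}, $|\int_Kf\,(3w^2-1)|\le3\rho\,\vol(S_3)$. The same bound holds for $1-f$, since $\int_K(3w^2-1)=0$. Both $\int_Kf$ and $\int_K(1-f)$ are at least $s\,\vol(K)$, so \eqref{eq:small} gives
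\[
\min\Big\{\int fw^2,\ \int(1-f)w^2\Big\}\ge\frac s6\vol(K).
\]

Let $\Omega$ be the interior of $K+2Q$. For every $x\in K$, the point $x+\sigma G$ lies in $\Omega$ with probability at least $\Pr(|G|<2\sqrt n)\ge3/4$. Hence
\[
\frac{\vol(K)}4\le\int_\Omega q\le\frac{\vol(K)}3,\qquad\min\Big\{\int_\Omega Fq,\ \int_\Omega(1-F)q\Big\}\ge\frac s8\vol(K).
\]
So the mean $\bar F$ of $F$ with respect to $q\mathbf 1_\Omega$ lies in $[s',1-s']$, where $s'=s/4\le1/8$. Apply Theorem~\ref{thm:needles} in $\Omega$ to $\xi=q\,(F-\bar F)$. On almost every needle the mean of $F$ is $\bar F$, so Lemma~\ref{lem:one} applies.

\textbf{Case (a).} Consider an interval needle $I$ of length $|I|$, and let $t=\min\{H,1-H\}$. By \eqref{eq:ends},
\[
\tau\le\frac{\min\{t,s'\}}m\le|I|\cdot\frac{\min\{t,s'\}}{t\log(1/t)}\le\frac{|I|}{\log(1/s')} .
\]
The last inequality is clear for $t\le s'$. For $s'\le t\le1/2$, it follows from $t\log(1/t)\ge s'\log(1/s')$.

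Since $I\subset K+2Q$ and $R\ge1$, we have $|I|\,\|v_I\|_Q\le6R$, and hence $|I|\le6\sqrt nR$. So Lemma~\ref{lem:sum} applies to all the needles, with
\[
B=\frac T\sigma=\frac{6nR}{\log(4/s)} .
\]
It gives $s\le C\big(n+nR/\log(4/s)\big)\pi_K(S_3)$, which proves (a).

\textbf{Case (b).} The probability measure proportional to $q\mathbf 1_\Omega$ is at most $4$ times the law of $X+\sigma G$, where $X\sim\pi_K$. By Theorem~\ref{thm:kls}, the variance of $\zeta$ under this measure is at most $C(\lambda+1)$. Since $\zeta$ is an arclength parameter on each needle, the average variance of the needles is also at most $C(\lambda+1)$.

By Markov's inequality and \eqref{eq:scale}, there is a family of needles carrying half of $\int_\Omega q$ on which $\tau\le T:=C(1+\sqrt\lambda)$. Lemma~\ref{lem:sum} with $B=nT$ gives $s\le Cn(1+\sqrt\lambda)\,\pi_K(S_3)$.
\end{proof}

For Theorem~\ref{thm:main} we need two lemmas about chords. For $x$ in the interior of $K$, let $\ell_i(x)$ be the length of the chord $K\cap(x+\R e_i)$. Let $d_i(x)$ be the distance from $x$ to the nearer end of this chord. Both functions are concave. The first lemma is standard for distributions with increasing failure rate \cite{BP}.

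\begin{lemma}\label{lem:chords}
For $X\sim\pi_K$ and $t>0$, we have $\Pr(\ell_i(X)\le t\mu_i)\le t^2$ and $\E\,e^{\ell_i(X)/(2\mu_i)}\le4$. If $\ell$ is the chord length above a uniform point of $P_iK$, then $\E\,\ell^k\le k!\,\mu_i^k$ for all integers $k\ge1$.
\end{lemma}

\begin{proof}
Scale so that $\mu_i=\E\ell=1$. By Brunn--Minkowski, $P(t)=\Pr(\ell>t)$ is log-concave, and $P(0)=1$. Hence $P(t+t')\le P(t)P(t')$. Integrating in $t'$ gives $\int_t^\infty P\le P(t)$.

The left side is at least $1-t$, so $\Pr(\ell\le t)\le t$. Integrating the same inequality against $(k+1)k\,t^{k-1}$ gives $\E\ell^{k+1}\le(k+1)\E\ell^k$, and thus $\E\ell^k\le k!$.

The law of $\ell_i(X)$ is the law of $\ell$ weighted by $\ell$. Therefore $\Pr(\ell_i(X)\le t)\le t^2$, and $\E e^{\ell_i(X)/2}\le\sum_{k\ge0}(k+1)2^{-k}=4$.
\end{proof}

\begin{lemma}\label{lem:loss}
Let $A^2=\sum_i\mu_i^{-2}$ and $0<\varepsilon<1$. Suppose that $b:\R^n\to[0,\infty)^n$ satisfies $|b|\le L$ and that each coordinate $b_i$ is $L$-Lipschitz. Then, for $X\sim\pi_K$, with probability at least $1-\varepsilon$,
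\[
\sum_i\frac{b_i(X)}{d_i(X)}\le C_\varepsilon L\,\big(n+A\sqrt{\log n}\big)\log n,
\]
where $C_\varepsilon$ depends only on $\varepsilon$.
\end{lemma}

\begin{proof}
Let $\theta=\varepsilon/(6n)$, and let $\mathcal E$ be the event that $d_i\ge\theta\ell_i$ and $\ell_i\ge\theta\mu_i$ for all $i$. Given the $i$th chord, $d_i/\ell_i$ is uniform on $(0,1/2)$. By Lemma~\ref{lem:chords}, $\mathcal E$ fails with probability at most $n(2\theta+\theta^2)\le\varepsilon/2$.

On the $i$th chord, $b_i$ exceeds its average by at most $L\ell_i$. Conditioning on that chord gives
\[
\E\Big[\mathbf 1_{\mathcal E}\frac{b_i}{d_i}\Big]\le2\log\frac1\theta\cdot\Big(L+\E\Big[\frac{b_i}{\ell_i}\mathbf 1_{\ell_i\ge\theta\mu_i}\Big]\Big).
\]
Lemma~\ref{lem:chords} also gives $\E[\ell_i^{-2}\mathbf 1_{\ell_i\ge\theta\mu_i}]\le\mu_i^{-2}(1+2\log(1/\theta))$. Summing over $i$ and applying Cauchy--Schwarz,
\[
\E\Big[\mathbf 1_{\mathcal E}\sum_i\frac{b_i}{d_i}\Big]\le2L\log\frac1\theta\cdot\Big(n+A\sqrt{1+2\log(1/\theta)}\Big).
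\]
The lemma follows from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $X\sim\pi_K$. Apply \eqref{eq:groth} to $\Sigma_{ij}=\Cov(X_i,X_j)/(\mu_i\mu_j)$, and divide the $i$th coordinate by $\mu_i\sqrt{\Lambda_{ii}}$. In the new coordinates,
\[
\Cov\,X\preceq\mathrm{Id},\qquad A^2=\sum_i\mu_i^{-2}=\operatorname{tr}\Lambda\le\frac\pi2W^2 .
\]
Set
\[
\varepsilon=\frac s{20},\qquad B=C_s\big(n+A\sqrt{\log n}\big)\log n,\qquad\sigma=\frac1B,
\]
where $C_s\ge1$ depends only on $s$ and is chosen below. Then $\sigma\le1$.

\textbf{The needles.} Let $Y=X+\sigma G$, with $G$ independent of $X$. Define $q_0$ and $F_0$ in the same way as $q$ and $F$, but with $\mathbf 1_K$ in place of $w^2$. Thus $Y$ has density $q_0/\vol(K)$, and $F_0(Y)=\E[f(X)\mid Y]$.

Apply Theorem~\ref{thm:needles} in $\R^n$ to $\xi=q_0\,(F_0-\E f(X))$, and let $I$ be the random needle containing $Y$. Then
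\begin{equation}\label{eq:balance}
\E[f(X)\mid I]=\E f(X)\in[s,1-s].
\end{equation}
Let $\kappa_I$ be the standard deviation of the position of $Y$ along $I$, given $I$. By Theorem~\ref{thm:kls}, $\E\kappa_I^2\le\Var\,\zeta(Y)\le C$. Choose $T$, depending only on $s$, such that $\Pr(\kappa_I>T)\le\varepsilon$.

\textbf{The cutoffs.} For each needle, put
\[
b^I_i=\kappa_I|(v_I)_i|+n^{-1/2},\qquad
w_I(x)=\min\Big\{1,\ B\Big(\sum_i\frac{b_i^I}{d_i(x)}\Big)^{-1}\Big\}
\]
on the interior of $K$, and $w_I=0$ elsewhere. A weighted harmonic mean of positive concave functions is concave, so $w_I$ is concave on $K$. It tends to zero at $\partial K$, because $\min_id_i(x)\le\sqrt n\operatorname{dist}(x,\partial K)$.

Concavity and nonnegativity on the $i$th chord give $|\partial_iw_I|\le w_I/d_i$. Hence $\sum_ib_i^I|\partial_iw_I|\le B$. It follows that $|\nabla w_I|\le\sqrt nB$, so $w_I$ is a $\sigma$-cutoff, and that
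\begin{equation}\label{eq:adapted}
\kappa_I\|v_I\|_{w_I}\le B .
\end{equation}

\textbf{The cutoffs remove little mass.} We claim that
\begin{equation}\label{eq:lost}
\Pr\big(w_I(X)<1\big)\le4\varepsilon .
\end{equation}
This requires an argument because $I$ depends on $X$.

On an interval needle, let $m_0$ and $H_0$ be the conditional density and distribution function of $Y$. Put $\tau_0=H_0(1-H_0)/m_0$ on the interval needles with $\kappa_I\le T$, and $\tau_0=0$ elsewhere. By \eqref{eq:scale}, Lemma~\ref{lem:rays} applies to $\tau_0$ with the bound $4T$. Let $u_j$ be the resulting maps, and define
\[
b_i(y)=\frac2\varepsilon\sup_{j\ge0}|(u_j(y))_i|+n^{-1/2}.
\]
Then $|b|\le16T/\varepsilon+1$, and each $b_i$ is $(4/\varepsilon)$-Lipschitz. These bounds depend only on $s$.

With probability at least $1-3\varepsilon$, either $I$ is a point, or $\kappa_I\le T$ and $\varepsilon\le H_0(Y)\le1-\varepsilon$. In the second case, $m_0\le1/\kappa_I$ gives $\tau_0(Y)\ge\varepsilon\kappa_I/2$. In both cases, $b_i^I\le b_i(Y)$ for all $i$.

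Now condition on $G$ and apply Lemma~\ref{lem:loss} to the map $x\mapsto b(x+\sigma G)$. If $C_s$ is large enough, then $\sum_ib_i(Y)/d_i(X)\le B$ with probability at least $1-\varepsilon$. This proves \eqref{eq:lost}.

\textbf{Conclusion.} Let $\mathcal G$ be the family of needles with $\kappa_I\le T$ and $\Pr(w_I(X)<1\mid I)\le s/2$. By \eqref{eq:lost} and Markov's inequality,
\[
\Pr(I\in\mathcal G)\ge1-\varepsilon-8\varepsilon/s\ge1/2 .
\]
Fix $I\in\mathcal G$, and let $q,F$ be the functions of $w_I$. Then $q\le q_0$ and $\int q\,d\nu_I\ge\frac34\int q_0\,d\nu_I$. By \eqref{eq:balance}, both $\int Fq\,d\nu_I$ and $\int(1-F)q\,d\nu_I$ are at least $\frac s2\int q_0\,d\nu_I$. So Lemma~\ref{lem:one} applies with $s'=s/2$.

If $I$ is an interval, then $m\le\frac43m_0$, so $m$ has variance at most $\frac43\kappa_I^2$. By \eqref{eq:scale} and \eqref{eq:adapted},
\[
\tau\le4\kappa_I\le4T,\qquad\tau\|v_I\|_{w_I}\le4B .
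\]
Finally, $\int q_{\mathcal G}\ge\frac38\vol(K)$. Lemma~\ref{lem:sum} therefore gives $s\le C(n+B+TB)\,\pi_K(S_3)$, which is the claimed bound.
\end{proof}

\section{Conductance}\label{sec:cond}

Let $P_x$ be the distribution of one step of CHAR from $x$. The conductance of CHAR is the infimum of $\int_SP_x(K\setminus S)\,d\pi_K(x)/\pi_K(S)$ over sets with $0<\pi_K(S)\le1/2$.

\begin{theorem}\label{thm:cond}
Under the hypothesis of Theorem~\ref{thm:worst}(a), the conductance of CHAR is at least $cr/(n^2R)$. Under the hypothesis of Theorem~\ref{thm:worst}(b), it is at least $cn^{-2}\min\{1,r/\sqrt\lambda\}$.
\end{theorem}

\begin{proof}
We use the reduction of \cite{LV}. Given $S$ with $\pi_K(S)=s\le1/2$, let
\[
S_1=\{x\in S:P_x(K\setminus S)<\tfrac1{2n}\},\qquad S_2=\{x\in K\setminus S:P_x(S)<\tfrac1{2n}\}.
\]
If $x\in S_1$ and $y\in S_2$ were on one axis-parallel chord, we would have $P_x(K\setminus S)+P_y(S)\ge1/n$. So these sets are axis-disjoint. By reversibility, the flow out of $S$ is at least $\pi_K(S_3)/(4n)$.

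If $S_1$ or $S_2$ has measure less than $s/2$, then $\pi_K(S_3)\ge s/2$. Otherwise, apply Theorem~\ref{thm:worst}.
\end{proof}

\section{Halfspace cuts}\label{sec:half}

It remains to construct the cut in Theorem~\ref{thm:main} and to show that Theorem~\ref{thm:cond} is tight.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Choose signs for which $h(x)=\sum_i\epsilon_ix_i/\mu_i$ has standard deviation $W$ under $\pi_K$. Let $K_t=\{x\in K:h(x)\le t\}$ and $M(x)=\max_i\ell_i(x)/\mu_i$. By Lemma~\ref{lem:chords} and Jensen's inequality, $\E M(X)\le2\log(4n)$.

If $x\in\ext_K(K_t)$, then $h(x)-M(x)\le t<h(x)$. Consequently,
\[
\int_{\R}\pi_K(\ext_K(K_t))\,dt\le\E M(X)\le2\log(4n).
\]
The density of $h(X)$ is at most $1/W$. So the values of $t$ with $1/4\le\pi_K(K_t)\le1/2$ form an interval of length at least $W/4$. One of these values gives the required set.
\end{proof}

For the conductance, we replace the ball in the skew cylinder of \cite{LV} by a cone. A simplex is used in the same way in an earlier version of that paper. For $n\ge3$ and $R\ge2$, let
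\begin{align*}
K_0&=\{(z_2,\dots,z_n):0\le z_2\le1,\ |(z_3,\dots,z_n)|\le1-z_2\},\\
K&=\{x:0\le x_1\le R,\ (x_2-x_1,x_3,\dots,x_n)\in K_0\}.
\end{align*}
The body $K$ contains a ball of constant radius and has diameter $O(R)$. The mean chord of $K_0$ in direction $e_2$ is $1/(n-1)$.

Let $S=\{x\in K:x_1\le R/2\}$. By the bound on $\E\ell^2$ in Lemma~\ref{lem:chords},
\[
\vol(\ext_K(S))\le\int_0^\infty\vol_{n-1}\big(K_0\cap(K_0+te_2)\big)\,dt\le\frac{\vol_{n-1}(K_0)}{n-1}.
\]
A step can enter $S$ only from $\ext_K(S)$, and only by selecting the first coordinate. The conductance is therefore at most $2/(n(n-1)R)$. Thus the worst-case conductance of CHAR, over bodies that contain a unit ball and have diameter $O(R)$, is $\Theta(1/(n^2R))$.

We do not know whether the term $n\log n$ in Theorem~\ref{thm:main}(a) can be dropped. If it can, then halfspaces give nearly optimal balanced cuts in every convex body.

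\begin{thebibliography}{99}
\bibitem{BGL} Bakry, D., Gentil, I., Ledoux, M.: Analysis and Geometry of Markov Diffusion Operators. Springer (2014)
\bibitem{BK} Balasubramanian, K., Kasiviswanathan, S.: A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728 (2026)
\bibitem{BBN} Ball, K., Barthe, F., Naor, A.: Entropy jumps in the presence of a spectral gap. Duke Math. J. \textbf{119}, 41--63 (2003)
\bibitem{BP} Barlow, R.E., Proschan, F.: Mathematical Theory of Reliability. Wiley (1965)
\bibitem{BKL} Bizeul, P., Klartag, B., Lehec, J.: Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474 (2026)
\bibitem{Bob} Bobkov, S.: Extremal properties of half-spaces for log-concave distributions. Ann. Probab. \textbf{24}, 35--48 (1996)
\bibitem{CFM} Caffarelli, L., Feldman, M., McCann, R.: Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs. J. Amer. Math. Soc. \textbf{15}, 1--26 (2002)
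\bibitem{CE} Chen, Y., Eldan, R.: Hit-and-run mixing via localization schemes. Discrete Comput. Geom. \textbf{75}, 747--794 (2026)
\bibitem{F1} Fernandez V, M.: On the $\ell_0$ isoperimetric coefficient of measurable sets. arXiv:2312.00015 (2023)
\bibitem{F2} Fernandez V, M.: Improved $\ell_0$-isoperimetry for convex bodies via mass transport. arXiv:2608.27854 (2026)
\bibitem{KLS} Kannan, R., Lov\'asz, L., Simonovits, M.: Isoperimetric problems for convex bodies and a localization lemma. Discrete Comput. Geom. \textbf{13}, 541--559 (1995)
\bibitem{Kla} Klartag, B.: Needle decompositions in Riemannian geometry. Mem. Amer. Math. Soc. \textbf{249}(1180) (2017)
\bibitem{KV} Kook, Y., Vempala, S.: Spectral gaps of Hit-and-Run and Coordinate Hit-and-Run. arXiv:2608.16878 (2026)
\bibitem{LV} Laddha, A., Vempala, S.: Convergence of Gibbs sampling: Coordinate Hit-and-Run mixes fast. Discrete Comput. Geom. \textbf{70}, 406--425 (2023). arXiv:2009.11338
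\bibitem{LoV} Lov\'asz, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms \textbf{30}, 307--358 (2007)
\bibitem{NRS} Narayanan, H., Rajaraman, A., Srivastava, P.: Sampling from convex sets with a cold start using multiscale decompositions. Probab. Theory Relat. Fields \textbf{191}, 1169--1232 (2025)
\bibitem{NS} Narayanan, H., Srivastava, P.: On the mixing time of coordinate Hit-and-Run. Combin. Probab. Comput. \textbf{31}, 320--332 (2022)
\bibitem{Nes} Nesterov, Yu.: Semidefinite relaxation and nonconvex quadratic optimization. Optim. Methods Softw. \textbf{9}, 141--160 (1998)
\end{thebibliography}
\end{document}
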